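# Distance Shrinkage without Tuning or Light Tails: Sharp Risk Bounds via Diagonal Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance shrinkage estimate of Zhang, Wahba and Yuan recovers an $n\times n$ Euclidean distance matrix of embedding dimension $r$ with squared error at most $36n\sigma^2(r+1)$, provided that the noise has light tails and the shrinkage is calibrated to its variance $\sigma^2$. We remove both requirements and find the best constant. For any amount of shrinkage, including none, we prove a nonasymptotic oracle inequality for independent centered errors that involves only their variances. For identically distributed errors of finite variance, the constant 36 can be replaced by $6+o(1)$. For Gaussian errors we compute the worst-case risk up to $O(n\sigma^2)$, uniformly in the dimension and the tuning parameter. This shows that no choice of the tuning parameter improves the constant 6, and that tuning gains at most a term of order $n\sigma^2$ when $r$ is fixed. The main tool is a random diagonal shift that makes the noise matrix positive semi-definite and whose size does not depend on the tails of the noise.

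## 1 Introduction

Dissimilarities measured between pairs of objects seldom form a Euclidean distance matrix, even when the objects are points in space. Multidimensional scaling and molecular conformation both require turning such measurements into valid distances. The simplest way to do so is to take the nearest Euclidean distance matrix. This is a least squares fit with as many parameters as observations, so one expects it to need regularization, and to suffer when the errors have heavy tails. We show that neither is the case.

More specifically, suppose that we observe
$$x_{ij}=d_{ij}+\varepsilon_{ij},\qquad 1\le i<j\le n,$$
where $d_{ij}=\|p_i-p_j\|^2$ for unknown points $p_1,\dots,p_n$. In matrix form $X=D+E$, where all three matrices are symmetric and hollow, that is, have zero diagonal. Write $u=\mathbf 1/\sqrt n$ and $J=I-uu^\top$. By Schoenberg (1935), the Euclidean distance matrices form the closed convex cone
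$$\mathcal D_n=\{M \text{ symmetric and hollow}: JMJ\preceq0\},$$
and the embedding dimension of $M\in\mathcal D_n$ is $\dim(M)=\operatorname{rank}(JMJ)$. Zhang, Wahba and Yuan (2016) studied the estimate
$$\widehat D_\lambda=\operatorname*{argmin}_{M\in\mathcal D_n}\Big\{\tfrac12\|X-M\|_{\rm F}^2+\lambda\operatorname{tr}\big(-\tfrac12JMJ\big)\Big\},\qquad\lambda\ge0. \tag{1}$$
They showed that it subtracts $\lambda/(2n)$ from each observed distance and projects the result onto $\mathcal D_n$. Their main result (Theorem 5 in the arXiv version) states that, if $\lambda\ge2\|E\|$, then
$$\|\widehat D_\lambda-D\|_{\rm F}^2\le\inf_{M\in\mathcal D_n}\Big\{\|M-D\|_{\rm F}^2+\tfrac94\lambda^2(\dim(M)+1)\Big\}. \tag{2}$$
Here $\|E\|$ is the spectral norm. For sub-Gaussian errors of variance $\sigma^2$ and $\lambda=4\sigma(\sqrt n+1)$, they obtain the remainder $36n\sigma^2(\dim(M)+1)$ with probability tending to one.

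Later analyses also rely on a penalty or on knowledge of the dimension. Ding and Qi (2017) and Zhang, Zhao and Ding (2020) bound the error of penalized estimates from incomplete or contaminated data. Vishwanath and Arias-Castro (2025) prove that classical scaling attains the minimax rate when the dimension is fixed and known, the configuration is bounded and well conditioned, and the errors have more than four moments. See Zeng et al. (2026) for a recent survey. Arguments based on $\|E\|$ cannot go below four moments. If $\mathbb P(|\varepsilon_{ij}|>x)\asymp x^{-\alpha}$ with $2<\alpha<4$, the largest entry of $E$ is of order $n^{2/\alpha}$, and the remainder in (2) is at least of order $n^{4/\alpha}\gg n$.

Our main result, Theorem 5, has none of these restrictions. For independent centered errors with variances at most $\sigma^2$, and for all $n$ and $\lambda\ge0$, it gives
$$\mathbb E\|\widehat D_\lambda-D\|_{\rm F}^2\le\inf_{M\in\mathcal D_n}\big\{\|M-D\|_{\rm F}^2+15n\sigma^2(\dim(M)+1)\big\}+\frac{\lambda^2}{4}.$$
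In particular the plain projection $\widehat D_0$, which uses neither $\sigma$ nor the dimension, attains the minimax rate in all dimensions simultaneously. When the errors share a fixed distribution, 15 can be replaced by $6+o(1)$, and Theorem 7 shows that 6 is best possible. We also extend the deterministic inequality (2) to every $\lambda\ge0$, with a smaller constant.

That a semi-definite constraint can stand in for a trace penalty is known in trace regression. Slawski, Li and Hein (2015) give conditions on the design under which this happens for light-tailed errors, and show that it fails for orthonormal designs. For distance matrices the mechanism is the zero diagonal. Adding a diagonal matrix to $E$ does not change the estimate, so in the analysis we may choose one that makes the noise positive semi-definite. A multiple of the identity suffices for light tails. For heavy tails we construct a different shift for each row, using a leave-one-out inequality.

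Section 2 develops these diagonal shifts. Section 3 derives the risk bounds, and Section 4 examines their sharpness. The proofs are collected in Section 5.

## 2 Diagonal Shifts

In this section we reduce the analysis of $\widehat D_\lambda$ to the choice of a diagonal matrix, and then construct one. Throughout, $n\ge2$, $\mu=\lambda/2$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $A=A_+-A_-$ for the decomposition of a symmetric matrix into its positive and negative parts.

### 2.1 From Shifts to Oracle Inequalities

For an orthogonal projection $P$, let $Q=I-P$ and $\mathcal L_P(A)=A-QAQ$. The map $\mathcal L_P$ is an orthogonal projection on the space of symmetric matrices, and
$$\|\mathcal L_P(A)\|_{\rm F}^2=2\operatorname{tr}(PA^2)-\|PAP\|_{\rm F}^2. \tag{3}$$
We say that $P$ *covers* $M\in\mathcal D_n$ if its range contains $u$ and the range of $JMJ$. Every $M$ is covered by a projection of rank $\dim(M)+1$.

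**Theorem 1.** *Let $P$ cover $M\in\mathcal D_n$, let $Y$ be any diagonal matrix, and put $A=E+Y$. Then*
$$\|\widehat D_\lambda-D\|_{\rm F}^2\le\|M-D\|_{\rm F}^2+\|\mathcal L_P(A)-\mu uu^\top\|_{\rm F}^2+\|(QAQ)_-\|_{\rm F}^2 .$$
*In particular, if $A\succeq0$, the right-hand side is at most $\|M-D\|_{\rm F}^2+\|\mathcal L_P(A)\|_{\rm F}^2+\mu^2$.*

This is the tangent cone inequality for convex least squares (Oymak and Hassibi, 2016; Bellec, 2018), written in dual form for $\mathcal D_n$. The matrix $Y$ is the multiplier of the zero diagonal constraint, as in the algorithm of Qi (2013). It may depend on $E$ in any way.

### 2.2 Shifts under Finite Variance

The choice $Y=\|E\|I$ charges every row for the largest error in the whole matrix. We seek a shift whose $i$th entry reflects mainly the errors in row $i$. To this end we prescribe the diagonal of the *inverse* of the shifted matrix, a device familiar from covariance selection (Dempster, 1972).

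**Proposition 2.** *Fix $g>0$. For every symmetric hollow $S$ there is a unique matrix $B(S)\succ0$ that agrees with $S$ off the diagonal and whose inverse has all diagonal entries equal to $g$. It depends continuously on $S$. Moreover,*
$$B(S)_{ii}\le g^{-1}+s_i^\top B(S_{-i})^{-1}s_i, \tag{4}$$
*where $S_{-i}$ is $S$ with row and column $i$ deleted, and $s_i$ is column $i$ of $S$ with entry $i$ deleted.*

When $S$ has independent entries, the matrix in the quadratic form in (4) is independent of $s_i$, and its entries are bounded by $g$. Moments of the form are therefore easy to control. Combining this with a truncation gives the following.

**Theorem 3.** *Suppose that the $\varepsilon_{ij}$, $i<j$, are independent, and that for some $v>0$,*
$$\mathbb E\varepsilon_{ij}=0,\qquad\max_i\sum_{j\ne i}\operatorname{var}(\varepsilon_{ij})\le v. \tag{5}$$
*For every $g>0$ there is a random diagonal matrix $Y$ such that $A=E+Y$ is always positive semi-definite and*
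$$\mathbb EA=(g^{-1}+gv)I,\qquad\mathbb E(A-\mathbb EA)^2\preceq(4v+2g^2v^2)I .$$
*In particular, for $g=(\sqrt5\,v)^{-1/2}$ and every nonrandom orthogonal projection $P$,*
$$\mathbb E\|\mathcal L_P(A)\|_{\rm F}^2\le(10+2\sqrt5)\,v\operatorname{rank}(P). \tag{6}$$

Diagonal corrections that vary with the row have been used for related purposes. Rebrova and Tikhomirov (2018) use them to regularize matrices with heavy-tailed entries, and Fan and Montanari (2017) to bound semi-definite programs on sparse random graphs. What we need, and what Theorem 3 supplies, is a second moment bound in every direction that holds for all $n$ and all variance profiles.

## 3 Estimation Risk

We now combine Theorem 1 with particular shifts.

### 3.1 Arbitrary Amount of Shrinkage

The constant shift already removes the restriction on $\lambda$ in (2).

**Theorem 4.** *For every $E$ and every $\lambda\ge0$,*
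$$\|\widehat D_\lambda-D\|_{\rm F}^2\le\inf_{M\in\mathcal D_n}\big\{\|M-D\|_{\rm F}^2+4\|E\|^2\dim(M)\big\}+\max\{4\|E\|^2,\lambda^2/4\}.$$

When $\lambda\ge2\|E\|$, the remainder is at most $\lambda^2(\dim(M)+1)$. Thus Theorem 4 contains (2) with $9/4$ replaced by 1. Note also that $\lambda$ no longer multiplies the dimension.

### 3.2 Errors with Finite Variance

To state the main result, define
$$b_v(r,\lambda)=2(r+1)v+\min_{y\ge2\sqrt v}\big\{ry^2+(y-\lambda/2)^2\big\}.$$
This function is nondecreasing in $r$ and satisfies
$$(6r+2)v\le b_v(r,\lambda)\le(6r+2)v+\tfrac14(\lambda-4\sqrt v)^2. \tag{7}$$
From now on $\lambda$ is nonrandom.

**Theorem 5.** *Let the errors be independent and satisfy (5).*

*(a) For all $n$, $D$ and $\lambda\ge0$,*
$$\mathbb E\|\widehat D_\lambda-D\|_{\rm F}^2\le\inf_{M\in\mathcal D_n}\big\{\|M-D\|_{\rm F}^2+(10+2\sqrt5)\,v\,(\dim(M)+1)\big\}+\frac{\lambda^2}4 .$$

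*(b) Let $n\to\infty$, with $v=v_n$. Suppose that there are $\tau_n>0$ with*
$$\tau_n^2\log n=o(v),\qquad\max_i\sum_{j\ne i}\mathbb E\big[\varepsilon_{ij}^2\mathbf 1\{|\varepsilon_{ij}|>\tau_n\}\big]=o(v). \tag{8}$$
*Then there are $\delta_n\to0$, not depending on $D$ or $\lambda$, such that the bound*
$$\|\widehat D_\lambda-D\|_{\rm F}^2\le\inf_{M\in\mathcal D_n}\big\{\|M-D\|_{\rm F}^2+(1+\delta_n)\,b_v(\dim(M),\lambda)\big\}$$
*holds both in expectation and with probability at least $1-\delta_n$.*

Part (a) allows the variances to depend on the distances. For instance, it covers the Gamma model with $\operatorname{var}(x_{ij})=d_{ij}$, which Zhang, Wahba and Yuan (2016) examined by simulation, with $v=\max_i\sum_jd_{ij}$.

For errors drawn from a fixed distribution with finite variance, (8) holds with $v=n\sigma^2$ and $\tau_n=n^{1/4}$. Together with (7), this gives the following.

**Corollary 6.** *Let the errors be independent copies of a fixed random variable with mean zero and variance $\sigma^2\in(0,\infty)$. Let $r=\dim(D)$, which may depend on $n$. For any $0\le\lambda\le8\sigma\sqrt n$,*
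$$\|\widehat D_\lambda-D\|_{\rm F}^2\le(6+o(1))\,n\sigma^2(r+1),$$
*in expectation and with probability tending to one. If $\lambda=(4+o(1))\sigma\sqrt n$, the right-hand side can be replaced by $(1+o(1))(6r+2)n\sigma^2$.*

## 4 Sharpness

### 4.1 Worst-Case Risk for Gaussian Errors

Let the errors be independent $N(0,\sigma^2)$, and write
$$R_n(r,\lambda)=\sup_{\dim(D)\le r}\mathbb E\|\widehat D_\lambda-D\|_{\rm F}^2 .$$
Let $\theta_1,\dots,\theta_{n-r-1}$ be the eigenvalues of a matrix from the Gaussian orthogonal ensemble (GOE) of order $n-r-1$, with off-diagonal variance $\sigma^2$. Put $\phi(y)=\mathbb E\sum_j(\theta_j-y)_+^2$ and
$$F_n(r,\lambda)=r(2n-r-1)\sigma^2+\min_{y\in\mathbb R}\big\{ry^2+(y-\lambda/2)^2+\phi(y)\big\}. \tag{9}$$

**Theorem 7.** *Let $0\le r\le n-2$, with $nr$ even. For every $\lambda\ge0$,*
$$F_n(r,\lambda)-18n\sigma^2\le R_n(r,\lambda)\le F_n(r,\lambda)+2n\sigma^2 .$$
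*If moreover $n\to\infty$ and $r=o(n)$, then with $v=n\sigma^2$, uniformly in $\lambda\ge0$,*
$$b_v(r,\lambda)-2v-o((r+1)v)\le R_n(r,\lambda)\le b_v(r,\lambda)+o((r+1)v).$$

Since $F_n(r,\lambda)\ge rn\sigma^2$, the theorem determines the worst-case risk to first order whenever $r\to\infty$, including when $r$ is proportional to $n$. If $r\to\infty$ and $r=o(n)$, then
$$R_n(r,0)\sim\inf_{\lambda\ge0}R_n(r,\lambda)\sim6rn\sigma^2 .$$
Hence the constant 6 in Corollary 6 cannot be lowered by any choice of $\lambda$. For fixed $r$, the normalized risk $R_n/(n\sigma^2)$ lies asymptotically in $[6r+4,6r+6]$ without shrinkage, and in $[6r,6r+2]$ with the best shrinkage. So shrinkage does reduce the risk, but by an amount that does not grow with $r$.

At $\lambda=0$, formula (9) has the form of the minimax risk of eigenvalue soft thresholding found by Donoho and Gavish (2014), with $y$ as the threshold. There the best $y$ must be computed from the rank and the noise level. Here the projection achieves the minimum over $y$ without knowing either.

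### 4.2 The Remaining Constants

**Proposition 8.**

*(a) If $n\ge2(r+1)$ is a power of two, there is a symmetric hollow $E\neq0$ with*
$$\sup_{\dim(D)=r}\|\widehat D_0-D\|_{\rm F}^2\ge\frac{4(r+1)\|E\|^2}{1+2(r+1)/n}.$$

*(b) For $D=0$, the supremum of $\mathbb E\|\widehat D_0-D\|_{\rm F}^2$ over independent errors satisfying (5) is at least $8vn/(n+6)$.*

*(c) For independent $N(0,\sigma^2)$ errors and $1\le r\le n-1$, every estimate $\widetilde D$ satisfies*
$$\sup_{\dim(D)\le r}\mathbb E\|\widetilde D-D\|_{\rm F}^2\ge r(2n-r-1)\sigma^2 .$$

By (a), the constant 4 in Theorem 4 is optimal. By (b), some condition such as (8) is needed in Theorem 5(b). Part (c) is a standard dimension count. With Theorem 5(a), it shows that the worst-case risk of $\widehat D_0$ is within a factor 30 of the Gaussian minimax risk for all $n$, $r\ge1$ and $\sigma$.

Two gaps remain. The best constant in Theorem 5(a) lies between 8 and $10+2\sqrt5<14.5$. For fixed $r$, Theorem 7 locates the Gaussian risk asymptotically only to within $2n\sigma^2$.

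## 5 Proofs

We write $\Pi_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$ in Frobenius norm, and $k=r+1$.

**Proof of Theorem 1.** For hollow $M$ we have $\operatorname{tr}(-JMJ)=u^\top Mu$. Completing the square in (1) therefore gives
$$\widehat D_\lambda=\Pi_{\mathcal D_n}(X-\mu uu^\top). \tag{10}$$
Put $\Delta=\widehat D_\lambda-M$. The variational inequality for this projection reads $\langle\widehat D_\lambda-D,\Delta\rangle\le\langle E-\mu uu^\top,\Delta\rangle$. Since
$$2\langle\widehat D_\lambda-D,\Delta\rangle=\|\widehat D_\lambda-D\|_{\rm F}^2+\|\Delta\|_{\rm F}^2-\|M-D\|_{\rm F}^2$$
and $\Delta$ is hollow, we obtain
$$\|\widehat D_\lambda-D\|_{\rm F}^2-\|M-D\|_{\rm F}^2\le2\langle A-\mu uu^\top,\Delta\rangle-\|\Delta\|_{\rm F}^2 .$$
As $P$ covers $M$, we have $QJ=Q$ and $QMQ=0$. Thus $Q\Delta Q=QJ\widehat D_\lambda JQ\preceq0$, and so $\langle(QAQ)_+,\Delta\rangle\le0$. The right-hand side above is therefore at most $2\langle Z,\Delta\rangle-\|\Delta\|_{\rm F}^2\le\|Z\|_{\rm F}^2$, where
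$$Z=\{\mathcal L_P(A)-\mu uu^\top\}-(QAQ)_- .$$
The two terms of $Z$ are orthogonal, which proves the first claim. If $A\succeq0$, then $(QAQ)_-=0$ and $\langle\mathcal L_P(A),uu^\top\rangle=u^\top Au\ge0$, which proves the second. ∎

**Proof of Proposition 2.** Consider $g\operatorname{tr}B-\log\det B$ on the nonempty set of positive definite $B$ that agree with $S$ off the diagonal. This function is strictly convex. Its sublevel sets are compact, because $gx-\log x$ is bounded below and tends to infinity at $0$ and at $\infty$. It thus has a unique stationary point, and stationarity means that $(B^{-1})_{jj}=g$ for all $j$. The Hessian is positive definite, so continuity follows from the implicit function theorem.

Now fix $i$. Write $B=B(S)$, $C=B_{-i}$, $B'=B(S_{-i})$ and $w=C^{-1}s_i$. Block inversion gives
$$B_{ii}=g^{-1}+s_i^\top C^{-1}s_i,\qquad(B^{-1})_{-i}=C^{-1}+gww^\top .$$
Both $(B^{-1})_{-i}$ and $B'^{-1}$ have constant diagonal $g$. Hence the diagonal entries of $B'^{-1}-C^{-1}$ are $gw_j^2$. Because $C-B'$ is a diagonal matrix,
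$$g\,w^\top(C-B')w=\langle C-B',B'^{-1}-C^{-1}\rangle=\operatorname{tr}(T+T^{-1}-2I)\ge0,$$
where $T=B'^{-1/2}CB'^{-1/2}\succ0$. It follows that
$$s_i^\top C^{-1}s_i=2s_i^\top w-w^\top Cw\le2s_i^\top w-w^\top B'w\le s_i^\top B'^{-1}s_i,$$
which is (4). ∎

**Proof of Theorem 3.** We first split each error into a bounded part and a remainder, both centered. Let $\varepsilon$ be one of the errors. For $a\in[-1/g,0]$, let $s$ be the point of $[a,a+1/g]$ nearest to $\varepsilon$. The mean of $s$ is continuous in $a$, nonpositive at $a=-1/g$ and nonnegative at $a=0$. We can therefore choose $a$ so that $\mathbb Es=0$. Put
$$z=\varepsilon-s,\qquad h=gs^2+|z| .$$
Then $\mathbb Ez_+=\mathbb Ez_-=\mathbb E|z|/2$ and $sz=(a+1/g)z_+-az_-$. Hence
$$\mathbb E\varepsilon^2=\mathbb Es^2+g^{-1}\mathbb E|z|+\mathbb Ez^2 .$$
Also $|s|\le1/g$ and $|s|+|z|=|\varepsilon|$. Therefore
$$\mathbb Es^2\le\mathbb E\varepsilon^2,\qquad\mathbb Eh\le g\,\mathbb E\varepsilon^2,\qquad0\le h\le|\varepsilon|. \tag{11}$$

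Apply this to every entry, obtaining symmetric hollow matrices $S=(s_{ij})$, $Z=(z_{ij})$ and $(h_{ij})$, with $E=S+Z$. Let $G^{(i)}=B(S_{-i})^{-1}$ and
$$\xi_i=\sum_{j\ne l}G^{(i)}_{jl}s_{ij}s_{il},$$
where $j$ and $l$ range over the indices other than $i$. By (4), adding $g^{-1}+g\sum_js_{ij}^2+\xi_i$ to the $i$th diagonal entry of $S$, for each $i$, gives a positive definite matrix. Adding $\sum_j|z_{ij}|$ to the $i$th diagonal entry of $Z$ gives a diagonally dominant, hence positive semi-definite, matrix. Thus $E+Y\succeq0$ whenever $Y_{ii}\ge g^{-1}+\sum_jh_{ij}+\xi_i$ for all $i$. By (11) and (5), this holds for
$$Y=(g^{-1}+gv)I+\widetilde Y,\qquad\widetilde Y=\operatorname{diag}(\tilde y_i),\qquad\tilde y_i=\sum_j(h_{ij}-\mathbb Eh_{ij})+\xi_i .$$

We turn to the moments. The matrix $G^{(i)}$ is independent of row $i$ of $E$, and $|G^{(i)}_{jl}|\le g$. Conditioning on $G^{(i)}$ shows that $\xi_i$ has mean zero and is uncorrelated with every square integrable function of a single $\varepsilon_{ij}$. It also shows that
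$$\mathbb E\xi_i^2=2\sum_{j\ne l}\mathbb E(G^{(i)}_{jl})^2\,\mathbb Es_{ij}^2\,\mathbb Es_{il}^2\le2g^2v^2 .$$
Using (11), we get
$$\mathbb E\tilde y_i=0,\qquad\mathbb E\tilde y_i^2\le v+2g^2v^2,\qquad|\mathbb E\varepsilon_{ij}\tilde y_i|=|\mathbb E\varepsilon_{ij}h_{ij}|\le\mathbb E\varepsilon_{ij}^2 .$$
The matrix $\mathbb EE^2$ is diagonal with entries at most $v$. The symmetric matrix $\mathbb E(E\widetilde Y+\widetilde YE)$ has entries $\mathbb E\varepsilon_{ij}(\tilde y_i+\tilde y_j)$, so its absolute row sums, and hence its norm, are at most $2v$. Adding these two matrices to $\mathbb E\widetilde Y^2$ gives $\mathbb E(E+\widetilde Y)^2\preceq(4v+2g^2v^2)I$.

Finally, $\mathcal L_P(I)=P$, so (3) yields
$$\mathbb E\|\mathcal L_P(A)\|_{\rm F}^2\le\big\{(g^{-1}+gv)^2+2(4v+2g^2v^2)\big\}\operatorname{rank}(P).$$
The expression in braces is $10v+g^{-2}+5g^2v^2$, and the stated choice of $g$ gives (6). ∎

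**Proof of Theorem 4.** Fix $M$ with $\dim(M)=r$ and a projection $P$ of rank $k$ that covers it. Let $s=\|E\|$ and $A=E+sI$. Then $0\preceq A\preceq2sI$, so $A^2\preceq2sA$. Take an orthonormal basis $u_0=u,u_1,\dots,u_r$ of the range of $P$, and put $a_j=u_j^\top Au_j\ge0$. By (3),
$$\|\mathcal L_P(A)-\mu uu^\top\|_{\rm F}^2\le\sum_{j=0}^r(4sa_j-a_j^2)-2\mu a_0+\mu^2\le4rs^2+(2s-\mu)_+^2+\mu^2 .$$
The last two terms sum to at most $\max\{4s^2,\mu^2\}$. Theorem 1 completes the proof. ∎

**Proof of Theorem 5.** Part (a) follows from (6) and the last statement of Theorem 1.

For (b), fix $M$ with $\dim(M)=r$ and a projection $P$ of rank $k$ that covers it. Write $E=E'+E''$, where the entries of $E'$ are the variables $\varepsilon_{ij}\mathbf 1\{|\varepsilon_{ij}|\le\tau_n\}$ minus their means. Then $E'$ satisfies (5), and $E''$ satisfies (5) with some $v''=o(v)$ in place of $v$. By Theorem 3 there is $A''\succeq0$, equal to $E''$ off the diagonal, with $\mathbb E\|\mathcal L_P(A'')\|_{\rm F}^2\le15kv''$.

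For $E'$ we use Theorem 4.8 of Latała, van Handel and Youssef (2018). It states that a symmetric matrix $H$ with independent centered entries satisfies, for every integer $p\ge1$ and a universal constant $C$,
$$(\mathbb E\operatorname{tr}H^{2p})^{1/2p}\le2\Big\{\sum_i\Big(\sum_j\mathbb EH_{ij}^2\Big)^p\Big\}^{1/2p}+C\sqrt p\,\Big\{\sum_{i,j}\|H_{ij}\|_\infty^{2p}\Big\}^{1/2p}.$$
For $H=E'$ the right-hand side is at most $2n^{1/2p}\sqrt v+2C\sqrt p\,n^{1/p}\tau_n$. By (8) we may choose $p$ with $\log n\ll p\ll v/\tau_n^2$, and the bound becomes $(2+o(1))\sqrt v$. Consequently, for each fixed $\delta>0$,
$$\mathbb E\big[\|E'\|^2\mathbf 1\{\|E'\|>(2+\delta)\sqrt v\}\big]\le v\,\frac{(2+o(1))^{2p}}{(2+\delta)^{2p-2}}=o(v).$$
Thus $\zeta=(\|E'\|-2\sqrt v)_+$ satisfies $\mathbb E\zeta^2=o(v)$.

Let $y\ge2\sqrt v$ attain the minimum in the definition of $b=b_v(r,\lambda)$. The matrix $A=E'+(y+\zeta)I+A''$ is positive semi-definite and equals $E$ off the diagonal. Moreover,
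$$\|\mathcal L_P(A)-\mu uu^\top\|_{\rm F}\le f+\sqrt k\,\zeta+\|\mathcal L_P(A'')\|_{\rm F},\qquad f=\|\mathcal L_P(E')+yP-\mu uu^\top\|_{\rm F}.$$
By (3), $\mathbb Ef^2\le2kv+ry^2+(y-\mu)^2=b$. The variable $f$ is a convex $\sqrt2$-Lipschitz function of independent variables, each confined to an interval of length $2\tau_n$. The convex Poincaré inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.17) bounds the variance of a convex $L$-Lipschitz function of independent $[0,1]$-valued variables by $L^2$. Hence $\operatorname{var}(f)\le8\tau_n^2=o(v)$. Theorem 1 now gives
$$\|\widehat D_\lambda-D\|_{\rm F}^2\le\|M-D\|_{\rm F}^2+(\sqrt b+\rho)^2,\qquad\rho=|f-\mathbb Ef|+\sqrt k\,\zeta+\|\mathcal L_P(A'')\|_{\rm F}.$$

Since $b\ge2kv$, we have $\mathbb E\rho^2\le\gamma_n^2b$ for a positive sequence $\gamma_n\to0$ that does not depend on $M$, $D$ or $\lambda$. Therefore $(\sqrt b+\rho)^2$ has mean at most $(1+\gamma_n)^2b$. By Markov's inequality, it is at most $(1+\sqrt{\gamma_n})^2b$ with probability at least $1-\gamma_n$. Take $\delta_n=(1+\gamma_n+\sqrt{\gamma_n})^2-1$.

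The infimum in the theorem is attained, because the sets $\{M\in\mathcal D_n:\dim(M)\le r\}$ are closed and $b_v$ is nondecreasing in $r$. Applying the two bounds to a minimizer, which is nonrandom, proves (b). ∎

The lower bounds use the following form of the low-noise limit of a projection; compare Oymak and Hassibi (2016).

**Lemma 9.** *Let $P$ be an orthogonal projection of rank $r+1$ with $Pu=u$. Let $D_P$ be the distance matrix, of dimension $r$, with $-JD_PJ/2=P-uu^\top$. Fix $E$ and let $X=tD_P+E$. For every symmetric hollow $\Delta$ with $Q\Delta Q\preceq0$,*
$$\lim_{t\to\infty}\|\widehat D_\lambda-tD_P\|_{\rm F}^2\ge2\langle E-\mu uu^\top,\Delta\rangle-\|\Delta\|_{\rm F}^2 .$$

**Proof.** The closed convex sets $\mathcal C_t=\mathcal D_n-tD_P$ increase with $t>0$, and the closure $\mathcal T$ of their union is a convex cone. Put $Z=E-\mu uu^\top$. By (10), $\widehat D_\lambda-tD_P=\Pi_{\mathcal C_t}(Z)$. These points lie in $\mathcal T$ and their distance to $Z$ tends to $\operatorname{dist}(Z,\mathcal T)$, so they converge to $\Pi_{\mathcal T}(Z)$. Since
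$$\|\Pi_{\mathcal T}(Z)\|_{\rm F}^2=\max_{\Delta'\in\mathcal T}\{2\langle Z,\Delta'\rangle-\|\Delta'\|_{\rm F}^2\},$$
it remains to show that $\Delta\in\mathcal T$. For $\delta>0$, the hollow matrix $\Delta_\delta=\Delta+\delta(\mathbf 1\mathbf 1^\top-I)$ is negative definite on the range of $Q$. Taking a Schur complement shows that $\Delta_\delta+tD_P$ is negative definite on $u^\perp$ for large $t$. Hence $\Delta_\delta\in\mathcal T$, and we let $\delta\to0$. ∎

**Proof of Theorem 7.** By scaling, take $\sigma=1$. Write $N=n-k$, $m=nr-r(r+1)/2$ and $F=F_n(r,\lambda)$, and let $y$ be the minimizer in (9). Thus $F=2m+ry^2+(y-\mu)^2+\phi(y)$.

Add independent $N(0,2)$ diagonal entries to $E$ to obtain a GOE matrix $H$. Then $H/\sqrt2$ is a standard Gaussian vector in the space of symmetric matrices. If $P$ has rank $k$, the range of $\mathcal L_P$ has dimension $m+n$. The matrix $QHQ$ is a GOE matrix of order $N$ on the range of $Q$, independent of $\mathcal L_P(H)$. Put
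$$G=\big(Q(H+yI)Q\big)_- .$$
By symmetry of the GOE, $\mathbb E\|G\|_{\rm F}^2=\phi(y)$. The first order condition for $y$ gives $\mathbb E\operatorname{tr}G=-\phi'(y)/2=ky-\mu$.

*Upper bound.* Let $\dim(D)\le r$, and let $P$ of rank $k$ cover $D$. Theorem 1 with $M=D$ and $A=H+yI$ bounds the risk by
$$2(m+n)+\|yP-\mu uu^\top\|_{\rm F}^2+\phi(y)=F+2n .$$

*Lower bound.* Let $P$ project onto the span of $\mathbf 1$, the vectors $(\cos(2\pi lj/n))_j$ and $(\sin(2\pi lj/n))_j$ for $1\le l\le\lfloor r/2\rfloor$, and, if $r$ is odd, the vector $((-1)^j)_j$. Since $nr$ is even, $P$ has rank $k$ and constant diagonal $k/n$.

We construct a direction $\Delta$ for Lemma 9. As in Montanari and Sen (2016), the point is that $G$ has a nearly constant diagonal. Let $\Gamma$ be the diagonal part of $G$, and set
$$W=\frac n{2k}(\Gamma P+P\Gamma)+\mu\Big(\frac Pk-uu^\top\Big).$$
Then $QWQ=0$, and $W$ has the same diagonal as $G$. Let $V$ be the orthogonal projection of $H$ onto the space of hollow matrices in the range of $\mathcal L_P$. This space has dimension at least $m$, so $\mathbb E\|V\|_{\rm F}^2\ge2m$. The matrix $\Delta=V+W-G$ is hollow, and $Q\Delta Q=-G\preceq0$.

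By rotation invariance, $G_{ii}$ is distributed as $(N/n)w^\top Gw$, where $w$ is independent of $G$ and uniform on the unit sphere of the range of $Q$. Given $G$, the first two moments of $w^\top Gw$ are $\operatorname{tr}G/N$ and $\{(\operatorname{tr}G)^2+2\|G\|_{\rm F}^2\}/\{N(N+2)\}$. Hence
$$\mathbb EG_{ii}=\frac{ky-\mu}n,\qquad\operatorname{var}(G_{ii})\le\frac{\operatorname{var}(\operatorname{tr}G)+2\phi(y)}{n^2}.$$
The first identity gives $\mathbb EW=yP-\mu uu^\top$. The gradient of $\operatorname{tr}G$ with respect to $H$ is almost surely minus the projection onto the range of $G$. The Gaussian Poincaré inequality therefore gives $\operatorname{var}(\operatorname{tr}G)\le2\,\mathbb E\operatorname{rank}G$. It follows that
$$\mathbb E\|W-\mathbb EW\|_{\rm F}^2\le\frac{n^2}{k^2}\,\mathbb E\|(\Gamma-\mathbb E\Gamma)P\|_{\rm F}^2=\frac nk\sum_i\operatorname{var}(G_{ii})\le\eta,$$
where $\eta=2\{\mathbb E\operatorname{rank}G+\phi(y)\}/k$.

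Since $\Delta$ is hollow, we may replace $E$ by $H+yI$ in its inner product with $\Delta$. Separating the range of $\mathcal L_P$ from its orthogonal complement gives
$$2\langle E-\mu uu^\top,\Delta\rangle-\|\Delta\|_{\rm F}^2=2\langle\mathcal L_P(H)+\mathbb EW,V+W\rangle-\|V+W\|_{\rm F}^2+\|G\|_{\rm F}^2 .$$
The pair $(\mathcal L_P(H),V)$ is centered and independent of $W$. The expectation of the right-hand side is thus
$$\mathbb E\|V\|_{\rm F}^2+\|\mathbb EW\|_{\rm F}^2-\mathbb E\|W-\mathbb EW\|_{\rm F}^2+\phi(y)\ge F-\eta .$$
Lemma 9 and Fatou's lemma yield $R_n(r,\lambda)\ge F-\eta$.

*Size of $\eta$.* We use the identity $ry^2+(y-\mu)^2=k(y-\mu/k)^2+r\mu^2/k$ and the tail bound $\mathbb P(\max_j\theta_j\ge2\sqrt n+t)\le e^{-t^2/4}$ for $t\ge0$ (Davidson and Szarek, 2001, Theorem II.11). Integrating the latter gives $\phi(2\sqrt n+t)\le4ne^{-t^2/4}$. Comparing the objective in (9) at $y$ and at $\max\{2\sqrt n+t,\mu/k\}$, we get
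$$k(y-\mu/k)^2+\phi(y)\le k(2\sqrt n+t-\mu/k)_+^2+4ne^{-t^2/4}. \tag{12}$$
With $t=0$ this shows that $\phi(y)\le8kn$. Hence $\eta\le18n$, which proves the first statement.

Now let $k=o(n)$. By the semicircle law, $\phi((2-\delta)\sqrt n)$ is eventually at least a positive multiple of $n^2$ for every fixed $\delta>0$. As $\phi(y)\le8kn=o(n^2)$, we must have $y\ge(2-o(1))\sqrt n$, uniformly in $\lambda$. This implies that $\mathbb E\operatorname{rank}G=o(n)$, again by the semicircle law, and that
$$k(y-\mu/k)^2\ge k(2\sqrt n-\mu/k)_+^2-o(kn).$$
With $t=n^{1/4}$, the right-hand side of (12) is $k(2\sqrt n-\mu/k)_+^2+o(kn)$. Therefore $\phi(y)=o(kn)$, $\eta=o(n)$, and
$$F=2rn+k(2\sqrt n-\mu/k)_+^2+r\mu^2/k+o(kn)=b_n(r,\lambda)-2n+o(kn).$$
The second statement follows from $F-\eta\le R_n(r,\lambda)\le F+2n$. ∎

**Proof of Proposition 8.** (a) Take a Hadamard matrix of order $n$ whose first column is $\mathbf 1$. Let $P$ project onto its first $k$ columns and $P'$ onto its last $n/2$ columns. Then $E=I-2P'$ and $\Delta=P-(2k/n)P'$ are hollow, $\|E\|=1$ and $Q\Delta Q\preceq0$. Also $\langle E,\Delta\rangle=2k$ and $\|\Delta\|_{\rm F}^2=k+2k^2/n$. Apply Lemma 9 to the best positive multiple of $\Delta$.

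(b) By scaling, take $v=n-1$. Let $\varepsilon_{ij}=(\beta_{ij}-p)/\sqrt{p(1-p)}$, with independent Bernoulli($p$) variables $\beta_{ij}$. Keep only the outcomes in which exactly one $\beta_{ij}$ equals one. Since $\Pi_{\mathcal D_n}$ is continuous and positively homogeneous,
$$\liminf_{p\to0}\mathbb E\|\widehat D_0\|_{\rm F}^2\ge\binom n2\|\Pi_{\mathcal D_n}(K)\|_{\rm F}^2,\qquad K=e_1e_2^\top+e_2e_1^\top .$$
Let $M$ be the distance matrix of the points $1,-1,0,\dots,0$ on the line. Then
$$\|\Pi_{\mathcal D_n}(K)\|_{\rm F}^2\ge\frac{\langle K,M\rangle^2}{\|M\|_{\rm F}^2}=\frac{16}{n+6},$$
which gives the claim.

(c) The linear map $M\mapsto-JMJ/2$ identifies the distance matrices of dimension $r$ with the positive semi-definite matrices of rank $r$ on $u^\perp$. They therefore form a smooth manifold of dimension $m=nr-r(r+1)/2$, which we view in the coordinates $(d_{ij})_{i<j}$. Near a fixed point, parametrize the manifold by its orthogonal projection $\vartheta\in\mathbb R^m$ onto the tangent space. If $\tilde\vartheta$ is the same projection of $\widetilde D$, then $\|\widetilde D-D\|_{\rm F}^2\ge2\|\tilde\vartheta-\vartheta\|^2$.

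Given $\delta>0$, the Fisher information for $\vartheta$ has trace at most $(1+\delta)m/\sigma^2$ on a small ball that does not depend on $\sigma$. Take a smooth prior supported in this ball, with finite information $I_0$. By the van Trees inequality (Gill and Levit, 1995), the minimax risk is at least
$$\frac{2m^2}{(1+\delta)m/\sigma^2+I_0}.$$
The parameter set is a cone, so the minimax risk divided by $\sigma^2$ does not depend on $\sigma$. Letting $\sigma\to0$ and then $\delta\to0$ shows that this ratio is at least $2m=r(2n-r-1)$. ∎
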